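\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\M}{\mathsf{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\be}{\boldsymbol{\epsilon}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\Ereg}{\mathcal{E}^*}
\newcommand{\Enest}{\mathcal{E}^*_{\mathrm{nest}}}
\allowdisplaybreaks[4]

\begin{document}
\title{The Price of Nested Rate-Sharing for Distributed Hypothesis Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider testing against independence with one sensor and $K$ decision centers, which are reached over a common link and $K$ individual links under \emph{expected}-rate constraints. A scheme is \emph{nested} if the probability of a false alarm in any group of centers is at most the largest type-I threshold in that group. Nested schemes are known to be optimal for two centers with only a common link. This paper determines the factor by which the rates must grow, in the worst case over finite-alphabet sources and thresholds, for nested schemes to achieve the whole exponents region. The factor is $1$ for two centers, even with individual links, and $3/2$ for three. For large $K$ it is $(1+o(1))\ln K$ if all rates may grow, and $(\frac12+o(1))\ln^2K$ if only the common rate may grow. The last result rests on a realization theorem: for a suitable source and suitable fixed individual rates, the common rate needed to serve a set of centers approximates, up to scale, any given monotone subadditive set function.
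\end{abstract}
\begin{IEEEkeywords}
Distributed hypothesis testing, error exponents, expected-rate constraints, Gray--Wyner network, family-wise error, set cover.
\end{IEEEkeywords}

\section{Introduction}

We consider a sensor that describes its observations to several decision centers. Each center tests whether its own observations are correlated with those of the sensor (\emph{null hypothesis}) or independent of them (\emph{alternative hypothesis}). It tolerates a given probability of false alarm (\emph{type-I error}) and wants its miss probability (\emph{type-II error}) to decay with the largest possible exponent. When only expected rates are constrained, the sensor saves rate by sometimes leaving a center unserved, and that center then raises an alarm. With several centers, the sensor must also choose \emph{which centers to serve together}.

Under maximum-rate constraints, testing against independence was solved in \cite{AC} for one center, and in \cite{SWT} for two centers with common and individual links and vanishing type-I errors. Expected-rate constraints were introduced in \cite{SW}, where a type-I threshold $\epsilon$ was shown to boost the rate by the factor $(1-\epsilon)^{-1}$. The same boost holds for two cooperating sensors \cite{HWS20}, and for two or three hops with equal thresholds \cite{HWS22}. The closest work is that of Hamad, Sarkiss and Wigger \cite{HSW}. They characterize the two-center exponents region by sharing the rate among three variants of a coding scheme. They also show that two variants suffice when there is only a common link: the center with the larger threshold is served only when the other one is served too. An analogous reduction is proved in \cite{HWS22} for up to three hops, and conjectured for more.

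We call such schemes \emph{nested}. Their service probabilities can be read off the thresholds, and they control the family-wise false-alarm probability of every group of centers. In this paper, we ask how much rate nesting can cost in the broadcast setup of \cite{HSW} with $K$ centers. We show that it is free for $K=2$, so the third variant of \cite{HSW} is never needed. For $K=3$, the worst-case factor is $3/2$. For large $K$ it is asymptotic to $\ln K$ if all rates may grow, and to $\frac12\ln^2K$ if the individual rates are held fixed. These are worst cases over sources and thresholds. The extremal sources have alphabets that grow with $K$, and some of their thresholds tend to one. For a fixed common threshold, we show that the $(1-\epsilon)^{-1}$ rule can understate the boost on the common link by a factor of order $\ln K$ when individual links are present.

Nesting is the comonotone coupling of the service events. For a cost that is a set function, this coupling is optimal for all marginals exactly when the function is submodular \cite{Lovasz}. We prove that, with individual links, the common rate obeys no linear inequality beyond those implied by monotonicity and subadditivity.

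\textit{Notation:} Information is measured in nats. We write $[j]=\{1,\dots,j\}$, $[0]=\emptyset$, and $\ln^+x=\max\{\ln x,0\}$. The length of a bit-string $\M$ is $\mathrm{len}(\M)$. Constants in $O_\delta(\cdot)$ may depend on $\delta$.

\section{System Model}

The sensor observes $Y_0^n$, and center $i\in[K]$ observes $Y_i^n$. All alphabets are finite and $H(Y_0)>0$. The observations are i.i.d.\ according to
\begin{align*}
&P_{Y_0}\cdot P_{Y_1\cdots Y_K|Y_0}&&\text{under }\mathcal H=0,\\
&P_{Y_0}\cdot P_{Y_1\cdots Y_K}&&\text{under }\mathcal H=1,
\end{align*}
with the same marginal $P_{Y_1\cdots Y_K}$ in both cases. The sensor computes bit-strings $\M_0,\dots,\M_K$ from $Y_0^n$. Center $i$ computes a guess $\hat{\mathcal H}_i$ from $(Y_i^n,\M_0,\M_i)$. Its error probabilities are
\[
\alpha_{i,n}=\Pr[\hat{\mathcal H}_i=1|\mathcal H=0],\quad
\beta_{i,n}=\Pr[\hat{\mathcal H}_i=0|\mathcal H=1].
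\]
We order the thresholds as $0\le\epsilon_1\le\dots\le\epsilon_K<1$ and put
\[
p_i=1-\epsilon_i,\qquad S_u=\{i:p_i\ge u\},\quad u\in(0,1].
\]

\begin{definition}
For $\bR=(R_0,\dots,R_K)$, the \emph{exponents region} $\Ereg(\bR,\be)$ consists of all $\bt=(\theta_1,\dots,\theta_K)\ge0$ for which some sequence of codes satisfies, for all links and centers,
\begin{gather*}
\varlimsup_{n}\tfrac{\ln2}{n}\E[\mathrm{len}(\M_i)]\le R_i,\\
\varlimsup_n\alpha_{i,n}\le\epsilon_i,\qquad
\varliminf_n-\tfrac1n\ln\beta_{i,n}\ge\theta_i.
\end{gather*}
The \emph{nested region} $\Enest(\bR,\be)$ requires in addition that
\[
\varlimsup_n\Pr[\hat{\mathcal H}_i=1\text{ for some }i\le j\,|\,\mathcal H=0]\le\epsilon_j,\quad j\in[K].
\]
\end{definition}
By a diagonal argument, both regions are closed jointly in $(\bR,\bt)$.

\begin{definition}
The \emph{price of nesting} $\Gamma_K$ is the infimum of all $\gamma\ge1$ such that
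\[
\Ereg(\bR,\be)\subseteq\Enest(\gamma\bR,\be)
\]
for all sources, rates and thresholds. The \emph{common-link price} $\Gamma_K^0$ is defined in the same way, with $(\gamma R_0,R_1,\dots,R_K)$ in place of $\gamma\bR$.
\end{definition}
Clearly $\Gamma_K\le\Gamma_K^0$.

\section{Main Results}

Our main results determine both prices exactly for $K\le3$ and to first order as $K\to\infty$. We begin with a description of the two regions.

\subsection{The Exponents Regions}

Fix $\bt$. A \emph{variant serving} $S\subseteq[K]$ is a tuple of finite random variables $(U_0,(U_i)_{i\in S})$, generated from $Y_0$, with
\[
I(U_0U_i;Y_i)\ge\theta_i,\qquad i\in S.
\]
Its rates are $r_0=I(U_0;Y_0)$, $r_i=I(U_i;Y_0|U_0)$ for $i\in S$, and $r_i=0$ for the other centers. A \emph{mixture} is a probability distribution on finitely many variants. It is \emph{nested} if each variant serves a set of the form $[j]$.

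\begin{prop}\label{prop}
We have $\bt\in\Ereg(\bR,\be)$ if and only if some mixture has average rates at most $\bR$ and serves each center $i$ with probability at least $p_i$. The same holds for $\Enest(\bR,\be)$ and nested mixtures.
\end{prop}
\begin{IEEEproof}
This is a routine extension of \cite[Theorem~1]{HSW}; see Appendix~\ref{app:prop}.
\end{IEEEproof}

We use three operations on variants.
\begin{itemize}
\item \emph{Thinning.} A center can be dropped from a variant. We may thus assume that a given mixture serves center $i$ with probability exactly $p_i$.
\item \emph{Time-sharing.} A random choice among tuples, made independently of the source and appended to $U_0$, averages the rates and the quantities $I(U_0U_i;Y_i)$.
\item \emph{Concatenation.} Generate several variants independently given $Y_0$, and collect their common variables in $U_0$. Each center keeps its $U_i$ from one variant that serves it. The result serves the union of the sets. Its common rate is at most the sum of the common rates, and $r_i$ is at most the rate in the variant that center $i$ chose.
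\end{itemize}
Also, if a nested mixture serves a random set $S$ with $\Pr[i\in S]\ge p_i$ for all $i$, then every monotone set function $f$ satisfies
\begin{equation}\label{eq:chain}
\E[f(S)]\ge\int_0^1f(S_u)\,du .
\end{equation}

\subsection{Two and Three Centers}

\begin{thm}\label{thm:small}
$\Gamma_2=\Gamma_2^0=1$ and $\Gamma_3=\Gamma_3^0=3/2$.
\end{thm}
\begin{IEEEproof}
The upper bounds are proved in Appendix~\ref{app:small}. The lower bound for $K=3$ is Example~\ref{ex}.
\end{IEEEproof}
The case $K=2$ extends the reduction in \cite[Corollary~1]{HSW} to arbitrary individual rates.

\begin{example}\label{ex}
Let $Y_0=(X_1,X_2)$ consist of two independent fair bits. Under $\mathcal H=0$, let $Y_1=Y_0$, $Y_2=X_1$ and $Y_3=X_2$. Take $\be=(0,\frac12,\frac12)$, $\theta_i=\ln2$, and no individual links. The variant $U_0=X_1$ serves $\{1,2\}$, and $U_0=X_2$ serves $\{1,3\}$, so $R_0=\ln2$ suffices. A nested mixture must serve all three centers half of the time, at rate at least $2\ln2$, and it must always serve center~1. It therefore needs $R_0\ge\frac32\ln2$.
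\end{example}

\subsection{Many Centers}

\begin{thm}\label{thm:all}
As $K\to\infty$,
\[
\Gamma_K=(1+o(1))\ln K.
\]
The lower bound holds already for $R_1=\dots=R_K=0$. Moreover, for each $\delta>0$ and all large $K$, it suffices to multiply $R_0$ by $(1+\delta)\ln K$ and each individual rate by $O_\delta(\ln\ln K)$.
\end{thm}
\begin{IEEEproof}
The achievability is proved in Appendix~\ref{app:all}. The converse is proved in Section~\ref{sec:convall}.
\end{IEEEproof}

The increase of the individual rates cannot be omitted.

\begin{thm}\label{thm:common}
As $K\to\infty$,
\[
\Gamma_K^0=\big(\tfrac12+o(1)\big)\ln^2K .
\]
\end{thm}
\begin{IEEEproof}
The achievability is proved in Appendix~\ref{app:common}. The converse is proved in Section~\ref{sec:convcommon}.
\end{IEEEproof}

Fix the individual rates, and consider the least common rate of a variant serving $S$. By thinning and concatenation, this is a monotone and subadditive function of $S$. The next theorem shows that every such function arises, up to scale and an arbitrarily small error.

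\begin{thm}\label{thm:real}
Let $f:2^{[K]}\to[0,\infty)$ be monotone, with $f(\emptyset)=0$ and $f(S\cup S')\le f(S)+f(S')$. For each $\delta>0$ there are a finite-alphabet source, exponents $\bt$, rates $\rho_1,\dots,\rho_K$, and a scale $\ell>0$ such that, for every $S\subseteq[K]$:
\begin{enumerate}
\item some variant serving $S$ has $r_0\le\ell(f(S)+\delta)$ and $r_i\le\rho_i$ for all $i\in S$;
\item every variant serving $S$ satisfies
\begin{equation}\label{eq:real}
r_0+\sum_{i\in S}(r_i-\rho_i)\ge\ell\,(f(S)-\delta).
\end{equation}
\end{enumerate}
\end{thm}
\begin{IEEEproof}
See Section~\ref{sec:real}.
\end{IEEEproof}
In our construction, the $\rho_i$ can be much larger than the common rate. Theorem~\ref{thm:all} is consistent with this: the second logarithm in Theorem~\ref{thm:common} disappears when the individual rates are allowed to grow.

Now let all thresholds equal $\epsilon$. By Proposition~\ref{prop}, the nested region is then $\Ereg(\bR/(1-\epsilon),\mathbf0)$, which is achieved by fixed-length codes with vanishing type-I errors. This is the $(1-\epsilon)^{-1}$ rule. Schemes that are not nested can do far better.

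\begin{corollary}\label{cor}
Fix $\epsilon\in(0,1)$. The infimum of all $\gamma$ such that
\[
\Ereg\big(\bR,(\epsilon,\dots,\epsilon)\big)\subseteq
\Ereg\Big(\big(\gamma R_0,\tfrac{R_1}{1-\epsilon},\dots,\tfrac{R_K}{1-\epsilon}\big),\mathbf0\Big)
\]
for all sources and rates is $(1+o(1))\ln K/\ln(1/\epsilon)$ as $K\to\infty$.
\end{corollary}
\begin{IEEEproof}
See Appendix~\ref{app:cor}.
\end{IEEEproof}

\section{Converse Proofs}

If a construction below has fewer than $K$ centers, we duplicate centers.

\subsection{Converse to Theorem~\ref{thm:all}}\label{sec:convall}

Fix $\delta>0$. Let $n_1=1$ and $n_{l+1}=\lceil(1+\delta)n_l\rceil$, and let $L$ be the largest integer with $n_1+\dots+n_L\le K$. Then $L=(1+o(1))\ln K/\ln(1+\delta)$.

Let $Y_0$ consist of $n_1\cdots n_L$ independent fair bits. For each level $l\in[L]$, split the bits into $n_l$ equal blocks. For each block, create a center that observes this block and has $p_i=1/n_l$ and $\theta_i=\ln2$. There are no individual links.

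Sending one uniformly chosen bit serves each center with probability $p_i$, so $R_0=\ln2$ suffices. The blocks of one level are independent, so a variant serving all of level $l$ has $r_0\ge n_l\ln2$. By \eqref{eq:chain},
\[
\Gamma_K\ge\sum_{l<L}\Big(\frac1{n_l}-\frac1{n_{l+1}}\Big)n_l\ge\frac{(L-1)\delta}{1+\delta}\ge\frac{(1-o(1))\ln K}{1+\delta}.
\]
Letting $\delta\downarrow0$ concludes the proof.

\subsection{Proof of Theorem~\ref{thm:real}}\label{sec:real}

The proof relies on a source for which any one of $k$ independent keys shortens the description, while further keys do not help. For a random string $B\in\{\pm1\}^N$, put $Y(B)=(J,B_J\Theta)$. Here $J$ is uniform on $[N]$, $\Theta\in\{\pm1\}$ has mean $\frac12$, and both are independent of everything else.

\begin{lemma}\label{lem:keys}
There are constants $\theta_*,\rho_*>0$, and for each $k$ a number $\tau\in(0,\rho_*)$, with the following property. For large $N$ and $q=\lceil e^{\tau N}\rceil$, there is a joint law of a uniform $V\in[q]^k$ and a uniform $B\in\{\pm1\}^N$ such that:
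\begin{enumerate}
\item For each $a\in[k]$, some function $T_a$ of $B$ satisfies
\begin{align*}
H(T_a|V_a)&\le N\rho_*-\ln q+o(N),\\
I(T_a;Y(B))&\ge\theta_*-o(1).
\end{align*}
\item For each finite $D$ generated from $(V,B)$, there are conditional pmfs $\pi_a(\cdot|D)$ on $[q]$ with
\begin{multline}\label{eq:keys}
N\rho_*+5N\big(I(D;Y(B))-\theta_*\big)\le I(D;B|V)\\
+\E\max_a\ln^+\!\big(q\,\pi_a(V_a|D)\big)+o(N).
\end{multline}
The $o(N)$ term is uniform in $D$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:keys}.
\end{IEEEproof}

Take $M\ge2/\delta$ and put $f'(S)=\lfloor Mf(S)\rfloor+1$ for $S\ne\emptyset$. This function is again monotone and subadditive. Choose disjoint sets $\mathcal P_A$ of $f'(A)$ \emph{key indices}, one set for each nonempty $A\subseteq[K]$.

A \emph{clause} of center $i$ consists of one index from each $\mathcal P_A$ with $A\ni i$, and so has $k=2^{K-1}$ elements. Let $\mathcal C_i$ be the set of all these clauses. A set $F$ of indices meets every clause in $\mathcal C_i$ if and only if it contains some $\mathcal P_A$ with $A\ni i$. Hence the smallest $F$ meeting all clauses of all centers in $S$ has size $f'(S)$, and $F=\mathcal P_S$ attains this size.

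Let $V=(V_a)$ be independent uniform keys in $[q]$, one for each index. For each clause $e$, draw $B_e$ from $V_e=(V_a)_{a\in e}$ as in Lemma~\ref{lem:keys}, independently given $V$. Put $B^{(i)}=(B_e)_{e\in\mathcal C_i}$ and
\[
Y_0=(V,B^{(1)},\dots,B^{(K)}),\qquad Y_i=(e,Y(B_e)),
\]
where $e$ is uniform on $\mathcal C_i$. Let $\eta_N\to0$ bound the normalized error terms in part 1 of the lemma, and set $\ell=M\ln q$,
\[
\theta_i=\theta_*-\eta_N,\qquad\rho_i=|\mathcal C_i|(N\rho_*-\ln q+N\eta_N).
\]

For part 1 of the theorem, let $U_0=(V_a)_{a\in\mathcal P_S}$. Let $U_i$ list, for each $e\in\mathcal C_i$, the description $T_a$ of $B_e$ for the index $a\in e\cap\mathcal P_S$. This variant serves $S$, with $r_0=f'(S)\ln q$ and $r_i\le\rho_i$.

For part 2, fix a variant serving $S\neq\emptyset$ and put $D_i=(U_0,U_i)$. Apply \eqref{eq:keys} to $D_i$ and each $e\in\mathcal C_i$, and call the expectation on its right-hand side $\Xi_e$. The average of $I(D_i;Y(B_e))$ over $e$ is at least $\theta_i$. Summing over $e$ therefore gives
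\[
\rho_i+\sum_{e\in\mathcal C_i}(\ln q-\Xi_e)\le\sum_{e\in\mathcal C_i}I(D_i;B_e|V_e)+o(N).
\]
The $B_e$ are independent given $V$, and each depends only on $V_e$. Hence
\begin{align*}
\sum_{e\in\mathcal C_i}I(D_i;B_e|V_e)&\le I(D_i;B^{(i)}|V)\\
&\le I(U_0;B^{(i)}|V)+r_i-I(U_i;V|U_0),
\end{align*}
and also $\sum_{i}I(U_0;B^{(i)}|V)\le r_0-I(U_0;V)$. It follows that the left-hand side of \eqref{eq:real} is at least
\begin{equation}\label{eq:mid}
I(U_0;V)+\sum_{i\in S}I(U_i;V|U_0)+\sum_e(\ln q-\Xi_e)-o(N),
\end{equation}
where $e$ ranges over the clauses of the centers in $S$.

Expression \eqref{eq:mid} depends only on the pmfs $\pi_a$ and the laws of the triples $(V,U_0,U_i)$. We may therefore couple the $U_i$ to be independent given $(V,U_0)$. Put $\bar D=(U_0,(U_i)_{i\in S})$. The first two terms of \eqref{eq:mid} are then at least $I(\bar D;V)\ge\sum_aI(\bar D;V_a)$. Define
\[
\xi_a=\ln^+\!\big(qP_{V_a|\bar D}(V_a|\bar D)\big)\in[0,\ln q].
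\]
For any conditional pmf $\pi(\cdot|\bar D)$, the inequality $\ln^+x\le x$ gives
\[
\E\ln^+\!\big(\pi(V_a|\bar D)/P_{V_a|\bar D}(V_a|\bar D)\big)\le1.
\]
The uniform pmf yields $I(\bar D;V_a)\ge\E[\xi_a]-1$. The pmfs $\pi_a$ yield $\Xi_e\le\E[\max_{a\in e}\xi_a]+k$. So, up to $o(N)$, \eqref{eq:mid} is at least the expectation of
\begin{multline*}
\sum_a\xi_a+\sum_e\Big(\ln q-\max_{a\in e}\xi_a\Big)\\
=\int_0^{\ln q}\big(|F_t|+|\{e:e\cap F_t=\emptyset\}|\big)\,dt,
\end{multline*}
where $F_t=\{a:\xi_a>t\}$. Adding to $F_t$ one index from each missed clause gives a set that meets all clauses. The integrand is thus at least $f'(S)$. Since $\ln q\ge\tau N$ and $|f'/M-f|\le\delta/2$, both parts of the theorem follow for large $N$.

\subsection{Converse to Theorem~\ref{thm:common}}\label{sec:convcommon}

Let $A_1,\dots,A_K\subseteq[K]$ satisfy $|A_i|\ge p_iK$. Let $f(S)$ be the least size of a set that meets every $A_i$ with $i\in S$, and apply Theorem~\ref{thm:real} to $f$. For each $a\in[K]$, the set $\{i:a\in A_i\}$ has $f\le1$. Choosing $a$ uniformly and thinning shows that $\bt$ is achievable with
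\begin{equation}\label{eq:rates}
R_0=(1+\delta)\ell,\qquad R_i=p_i\rho_i .
\end{equation}
Now average \eqref{eq:real} over a nested mixture with individual rates at most $R_i$. The sum over $i$ has nonpositive average, so \eqref{eq:chain} gives
\begin{equation}\label{eq:cover}
(1+\delta)\Gamma_K^0\ge\int_0^1f(S_u)\,du-\delta .
\end{equation}

We choose the $A_i$ at random, as in the usual integrality-gap examples for set cover. Fix $\delta,\bar x\in(0,1)$. We claim that, for large $K$ and each $x\in[K^{\delta-1},\bar x]$, there are $\lceil K/\ln^2K\rceil$ subsets of $[K]$, each of size at least $(1-\delta)xK$, such that any set meeting all of them has size greater than
\begin{equation}\label{eq:s}
s(x)=\frac{\ln(Kx)-5\ln\ln K}{-\ln(1-x)} .
\end{equation}
To see this, put each element in each subset independently with probability $x$. By the Chernoff bound, the size condition fails with probability at most $Ke^{-\delta^2K^\delta/2}$. A fixed set of size $\lfloor s(x)\rfloor$ meets all subsets with probability at most
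\[
\exp\big(-(1-x)^{s(x)}K/\ln^2K\big)=e^{-(\ln^3K)/x}.
\]
There are at most $e^{(\ln^2K)/x}$ such sets, which proves the claim.

Take one such family for each $x_l=\delta e^{-l\delta}\ge K^{\delta-1}$, $l\ge0$, and give its centers $p_i=(1-\delta)x_l$. For large $K$ this uses at most $K$ centers. The integral in \eqref{eq:cover} is at least
\[
\sum_l(1-\delta)(1-e^{-\delta})\,x_l\,s(x_l)\ge\big(1-O(\delta)-o(1)\big)\tfrac12\ln^2K,
\]
because $-\ln(1-x_l)\le x_l/(1-\delta)$ and $\sum_l\ln(Kx_l)\sim\frac{1-\delta^2}{2\delta}\ln^2K$. Letting $\delta\downarrow0$ concludes the proof.

\appendices

\section{Achievability Proof for Theorem~\ref{thm:small}}\label{app:small}

By time-sharing, assume one variant for each set. If two disjoint nonempty sets both have positive mass, we can \emph{merge} equal masses of them by concatenation. This preserves the service probabilities and increases no average rate.

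Merge singletons until at most one remains, and then merge it with its complement as far as possible. For $K\le3$, the remaining nonempty sets intersect pairwise. They form a chain if $K=2$, or if $K=3$ and at most one pair has positive mass. A chain with service probabilities $p_1\ge\dots\ge p_K$ is a nested mixture.

Otherwise, name the centers so that $\{a,b\}$, $\{a,c\}$, $\{b,c\}$ have masses $s_1\ge s_2\ge s_3$, with $s_2>0$. The only possible singleton is $\{a\}$. Of the first two pairs, take the one with the smaller common rate. Replace mass $s_2$ of it by mass $s_2$ of each of its two singletons, both using the same $U_0$. This adds at most $R_0/2$ to the common rate and nothing to the individual rates.

Merge all of $\{b,c\}$ with $\{a\}$. Merge the other new singleton, $\{b\}$ or $\{c\}$, with mass $s_2$ of its complement. Only the chain $\{a\}\subset\{a,b\}\subset[3]$ remains. Its total mass is $p_a\le1$, which concludes the proof.

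\section{Achievability Proof for Theorem~\ref{thm:all}}\label{app:all}

We sample variants at random. Conditioning on a small first sample leaves the others nearly independent at most scales. This idea comes from the pinning and correlation-rounding arguments of \cite{Montanari,RT}. We then remove the remaining redundancy with the next lemma.

\subsection{Removing Redundancy}

For finite random variables $Z$ and $G=(G_1,\dots,G_k)$, define
\[
d_\kappa(G|Z)=\max_{P_{W|GZ}}\Big[\kappa\sum_jI(G_j;W|Z)-I(G;W|Z)\Big].
\]
This is an entropic Brascamp--Lieb constant of the kind studied in \cite{LCCV}. The maximum is attained by the support lemma \cite[Appendix~C]{EGK}. If $d_\kappa(G|Z)=0$, then every $Y$ satisfies
\begin{equation}\label{eq:super}
I(ZG;Y)\ge I(Z;Y)+\kappa\sum_jI(G_j;Y|Z).
\end{equation}
Write $C(G|Z)=\sum_jH(G_j|Z)-H(G|Z)$.

\begin{lemma}\label{lem:d}
Let $\kappa>0$ and $0<\vartheta<1$.
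\begin{enumerate}
\item[(a)] $d_1(G|Z)\le C(G|Z)$.
\item[(b)] Replacing each $G_j$ by $(G_j,V_j)$ increases $d_\kappa$ by at most $\kappa\sum_jH(V_j)$.
\item[(c)] $d_\kappa(G|ZW)\le d_\kappa(G|Z)+I(W;G|Z)$ for every $W$.
\item[(d)] Some $W$ generated from $(G,Z)$ has $d_{\vartheta\kappa}(G|ZW)=0$ and $I(W;G|Z)\le\frac{\vartheta}{1-\vartheta}d_\kappa(G|Z)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
For $\kappa=1$, the objective equals $C(G|Z)-C(G|ZW)$, which gives (a). Part (b) follows from $I(G_jV_j;W|Z)\le I(G_j;W|Z)+H(V_j)$.

By the chain rule, the objective of a pair $(W,W')$ is the objective of $W$ plus that of $W'$ given $(Z,W)$. The objective of $W$ is at least $-I(W;G|Z)$, which gives (c).

For (d), let $W$ be a maximizer for $\vartheta\kappa$. The same identity gives $d_{\vartheta\kappa}(G|ZW)=0$. The objective of $W$ is nonnegative and at most $\vartheta d_\kappa(G|Z)-(1-\vartheta)I(W;G|Z)$, which gives the bound.
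\end{IEEEproof}

\subsection{The Scheme}

Fix $\delta\in(0,\frac1{10})$ and a mixture as in Proposition~\ref{prop}. By Carath\'eodory's theorem, we may assume that it has at most $m=2K+2$ variants $\omega$, with probabilities $\sigma_\omega>0$.

We may also assume that variant $\omega$ consists of \emph{functions} $V_\omega,V_{i\omega}$ of $Y_0$, and that its rates are their entropies. Indeed, take the messages of the fixed-length code of blocklength $N$ in Appendix~\ref{app:prop}. Data processing applied to its tests gives $I(V_\omega V_{i\omega};Y_i^N)\ge N\theta_i-o(N)$. Treat each block as one letter, and at the end let $N\to\infty$, using closedness of the nested region.

Put $h_\omega=H(V_\omega)$ and $\bar r_i=R_i/(\delta p_i)$. Let $E_i$ be the set of variants that serve $i$ and have $H(V_{i\omega})\le\bar r_i$. By Markov's inequality, $\sigma(E_i)\ge(1-\delta)p_i$. Set
\begin{gather*}
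\varphi=\delta(1-5\delta),\quad k=\lceil2\delta^{-4}\ln K\rceil,\quad s=\lceil\delta^{-4}\ln k\rceil,\\
\kappa_1=2/(\varphi k),\qquad\kappa_2=(1-\delta)^2,\qquad\pi=1/(\kappa_2\varphi s).
\end{gather*}
For large $K$ we have $s\le k$, $\kappa_1\le\frac14$ and $\pi\le1$. For each $u\in(0,p_1]$, we now construct a variant serving $S_u$. All random selections are made by time-sharing.

\emph{Sampling.} Let $\Omega_u=\{\omega:\sigma_\omega\ge\delta u/m\}$. Let $A(t)$ contain each $\omega$ independently with probability $1-e^{-t\sigma_\omega}$. Draw independent copies $A_0,\dots,A_k$ of $A(\delta/u)\cap\Omega_u$, and put $G_j=(V_\omega)_{\omega\in A_j}$ and $G=(G_1,\dots,G_k)$.

Call $j\in[k]$ \emph{useful} for $i$ if $A_j$ meets $E_i$. For $i\in S_u$ we have $\sigma(E_i\cap\Omega_u)\ge(1-2\delta)u$. Each $j$ is therefore useful with probability at least $\delta(1-3\delta)$. By Hoeffding's inequality \cite{Hoeffding}, with probability at least $1-K^{-3}$ every $i\in S_u$ has at least $\delta(1-4\delta)k$ useful indices. If this fails, send all $V_\omega$ with $\omega\in\Omega_u$, and send to each center $i\in S_u$ one $V_{i\omega}$ with $\omega\in E_i\cap\Omega_u$.

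Otherwise, fix $A_0,\dots,A_k$. If $j$ is useful for $i$, let $G_j^i=(G_j,V_{i\omega})$ for one $\omega\in A_j\cap E_i$. If not, let $G_j^i=G_j$. Each $W$ below comes from Lemma~\ref{lem:d}(d) and is generated with fresh randomness.

\emph{First stage.} By (a) and (d), there is a $W_1$ such that $Z_1=(G_0,W_1)$ satisfies $d_{2\kappa_1}(G|Z_1)=0$ and
\[
I(W_1;G|G_0)\le4\kappa_1C(G|G_0).
\]
By (b), and (d) with $\vartheta=\frac12$, there is for each $i\in S_u$ a $W_{1i}$ with
\begin{equation}\label{eq:st1}
d_{\kappa_1}(G^i|Z_1W_{1i})=0,\qquad I(W_{1i};G^i|Z_1)\le4\bar r_i/\varphi .
\end{equation}

\emph{Second stage.} Draw a uniform $s$-element subset $\mathcal B\subseteq[k]$. By (a), (c) and (d), there is a $W_2$ such that $Z_2=(Z_1,W_2)$ satisfies $d_{1-\delta}(G_{\mathcal B}|Z_2)=0$ and
\[
I(W_2;G_{\mathcal B}|Z_1)\le\delta^{-1}\big[C(G_{\mathcal B}|G_0)+I(W_1;G|G_0)\big].
\]
The generation of $W_2$ does not use $W_{1i}$, so $I(W_{1i};G^i_{\mathcal B}|Z_2)\le4\bar r_i/\varphi$. By (b), (c) and (d), there is thus a $W_{2i}$ with
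\begin{align}
d_{\kappa_2}(G^i_{\mathcal B}|Z_2W_{1i}W_{2i})&=0,\label{eq:st2}\\
I(W_{2i};G^i_{\mathcal B}|Z_2W_{1i})&\le\delta^{-1}(s+4/\varphi)\bar r_i.\nonumber
\end{align}

\emph{Transmission.} With probability $1/k$, use
\[
U_0=(Z_1,G),\qquad U_i=(W_{1i},G^i).
\]
Otherwise use $U_0=Z_2$ and $U_i=(W_{1i},W_{2i})$. In this second case, with probability $\pi$, append $G_{\mathcal B}$ to $U_0$ and $G^i_{\mathcal B}$ to $U_i$.

\subsection{Analysis}

\emph{Exponents.} Fix $i\in S_u$ and let $x=\theta_i-I(Z_1W_{1i};Y_i)$. The pair $(Z_1,W_{1i})$ is always sent, so assume $x>0$. Each useful $j$ has $I(G_j^i;Y_i|Z_1W_{1i})\ge x$. By \eqref{eq:super} and \eqref{eq:st1}, the first case gives
\[
I(U_0U_i;Y_i)\ge\theta_i-x+\kappa_1\varphi kx=\theta_i+x.
\]

In the second case, let $x'=\theta_i-I(Z_2W_{1i}W_{2i};Y_i)\le x$. Suppose that $\mathcal B$ contains at least $\varphi s$ useful indices. By \eqref{eq:super} and \eqref{eq:st2}, we then obtain at least
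\[
\theta_i-x'+\pi\kappa_2\varphi s\max\{x',0\}\ge\theta_i .
\]
By Hoeffding's inequality for sampling without replacement, $\mathcal B$ has fewer useful indices with probability at most $e^{-2\delta^4s}\le1/k$. In that event we still obtain $\theta_i-x$. The overall average is at least $\theta_i+x/k-x/k$, so the variant serves $S_u$.

\emph{Individual rates.} The average individual rate is at most
\[
\big[4/\varphi+\delta^{-1}(s+4/\varphi)+1+\pi s\big]\bar r_i=O_\delta(\ln\ln K)\,R_i/p_i,
\]
uniformly in $u$.

\emph{Common rate.} Below, entropies are computed for fixed samples and then averaged. Let $\psi_u(t)=\E H(V_{A(t)\cap\Omega_u})$. Then
\[
\psi_u'(t)=\sum_{\omega\in\Omega_u}\sigma_\omega\,\E H(V_\omega|V_{A(t)\cap\Omega_u}),
\]
which is nonincreasing in $t$. Put
\[
c(u)=\psi_u\big(\tfrac\delta u\big),\qquad
\Delta(u)=\tfrac\delta u\Big[\psi_u'\big(\tfrac\delta u\big)-\psi_u'\big(\tfrac{(k+1)\delta}u\big)\Big].
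\]
A union of $j$ of the samples is distributed as $A(j\delta/u)\cap\Omega_u$. Hence, for $j\in[k]$,
\[
\E\big[H(G_j|G_0)-H(G_j|G_0\cdots G_{j-1})\big]\le\Delta(u).
\]
By the chain rule and symmetry, $\E\,C(G|G_0)\le k\Delta(u)$ and $\E\,C(G_{\mathcal B}|G_0)\le s\Delta(u)$. The common rate of the variant is therefore at most
\begin{equation}\label{eq:cost}
(2+\pi s)\,c(u)+O_\delta(s)\,\Delta(u)+K^{-3}\sum_{\omega\in\Omega_u}h_\omega .
\end{equation}

We integrate over $u\in(0,1]$. Since $\omega\in\Omega_u$ only for $u\le m\sigma_\omega/\delta$, the last term contributes at most $K^{-3}mR_0/\delta$. For the first term,
\begin{align*}
\int_0^1c(u)\,du&\le\sum_\omega h_\omega\int_0^{m\sigma_\omega/\delta}\min\Big\{1,\frac{\delta\sigma_\omega}u\Big\}\,du\\
&\le\delta R_0\big(1+\ln(m/\delta^2)\big).
\end{align*}
For the second term, let $g_\omega(u)=\E H(V_\omega|V_{A(\delta/u)\cap\Omega_u})$. This function is nondecreasing in $u$ and lies in $[0,h_\omega]$. Since $\Omega_u\subseteq\Omega_{u/(k+1)}$,
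\[
\Delta(u)\le\frac\delta u\sum_\omega\sigma_\omega\Big[g_\omega(u)-g_\omega\Big(\frac u{k+1}\Big)\Big].
\]
The integral telescopes and gives $\int_0^1\Delta(u)\,du\le\delta R_0\ln(k+1)$.

Finally, $\delta(2+\pi s)=1+O(\delta)$. The integral of \eqref{eq:cost} is thus at most
\[
\big[(1+O(\delta))\ln K+O_\delta\big((\ln\ln K)^2\big)\big]R_0 .
\]
On each interval where $S_u$ is constant and nonempty, pick a $u$ for which \eqref{eq:cost} is at most its average over that interval. Use its variant with probability equal to the length of the interval. The resulting nested mixture serves center $i$ with probability $p_i$ and has the claimed rates.

\section{Achievability Proof for Theorem~\ref{thm:common}}\label{app:common}

We use only concatenation, together with correlated sampling in the manner of \cite{KT}. Lay out the variants of a given mixture on $(0,1]$, as intervals whose lengths are their probabilities, in order of decreasing common rate. The common rate becomes a nonincreasing function $r(x)$ with $\int r\le R_0$. Center $i$ is served on a set $E_i$ of length $p_i$.

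Let $M=1+\ln K$. For $l\ge0$, define
\begin{align*}
I_{il}&=(p_iM^{-l-1},p_iM^{-l}],\\
E_{il}&=\{x\in E_i:|E_i\cap(0,x]|\in I_{il}\}.
\end{align*}
These two sets have the same length. Draw $u$ uniformly from $(0,1]$. Independently, draw uniform points of $(0,1]$ at the times of a rate-one Poisson process. Each center $i\in S_u$ finds the $l$ with $u\in I_{il}$ and chooses the first point that falls in $E_{il}$. Concatenate the chosen variants.

The result is a nested mixture. The point chosen by center $i$ has density one on $E_i$, so its average individual rate does not increase.

Let $N(y)$ be the number of distinct chosen points in $(0,y]$. Given $u$, each set $E_{il}$ in use lies to the right of $u/M$ and has length at least $w=(1-1/M)u$. Thus $N(y)=0$ if $u\ge My$. Moreover, for every $t\ge0$,
\[
\E[N(y)\,|\,u]\le ty+Ke^{-wt}.
\]
The first term counts the points drawn by time $t$, and the second counts the centers still waiting at that time. Put $z=Kw/y$ and $t=(\ln^+z)/w$. The bound becomes $K$ for $z\le1$ and $K(1+\ln z)/z$ for $z>1$. Integrating over $u<My$, that is, over $z<Z:=K\ln K$, gives
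\[
\E[N(y)]\le\gamma y,\qquad\gamma=\tfrac M{M-1}\big(1+\ln Z+\tfrac12\ln^2Z\big).
\]
Each level set $\{x:r(x)>v\}$ is an initial interval $(0,y_v]$. The average common rate is hence at most
\[
\int_0^\infty\E[N(y_v)]\,dv\le\gamma\int_0^\infty y_v\,dv\le\gamma R_0.
\]
Since $\gamma=(\frac12+o(1))\ln^2K$, this concludes the proof.

\section{Proof of Lemma~\ref{lem:keys}}\label{app:keys}

The keys are hashes of $k$ nearly optimal quantizations of $B$. A good description can be close to one of these quantizations, but not to two.

\subsection{Predictors}

For $z\in[-1,1]$, let
\[
\iota(z)=\tfrac{1+z}2\ln(1+z)+\tfrac{1-z}2\ln(1-z).
\]
The even function $5\iota(z/2)-\iota(z)$ is positive for small $z\ne0$, and its slope tends to $-\infty$ as $z\uparrow1$. Its largest maximizer $z_*$ therefore lies in $(0,1)$. Put $\theta_*=\iota(z_*/2)$, $\rho_*=\iota(z_*)$, and
\[
\chi(z)=5\theta_*-\rho_*-5\iota(z/2)+\iota(z).
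\]
Then $\chi$ is continuous and nonnegative, and it is positive for $|z|>z_*$. For $\mathbf z\in[-1,1]^N$, define a measure of mass at most one by
\[
\nu_{\mathbf z}(b)=\prod_{j=1}^Ne^{-\chi(z_j)}\,\frac{1+z_jb_j}2,\qquad b\in\{\pm1\}^N.
\]
Given $D$, let $\mathbf z(D)=\E[B|D]$. Then $NI(D;Y(B))=\sum_j\E\,\iota(z_j/2)$ and $\E\ln(1+z_jB_j)=\E\,\iota(z_j)$. Hence the left-hand side of \eqref{eq:keys} equals
\begin{equation}\label{eq:id}
\E\ln\big(2^N\nu_{\mathbf z(D)}(B)\big).
\end{equation}
Rounding each $z_j$ toward zero to a multiple of $1/N$ gives a \emph{grid point} $\mathbf z'$ with $\nu_{\mathbf z}\le e^{o(N)}\nu_{\mathbf z'}$, uniformly in $\mathbf z$.

Let $d=(1-z_*)/2$. We claim that there is a constant $c_0>0$ such that, for all $\mathbf z$ and all $t,t'\in\{\pm1\}^N$ at Hamming distance at least $dN/2$,
\begin{equation}\label{eq:pair}
\nu_{\mathbf z}\{b:\langle b,t\rangle\ge z_*N,\ \langle b,t'\rangle\ge z_*N\}\le e^{-c_0N}.
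\end{equation}
The event implies $\sum_{j\in\mathcal J}b_jt_j\ge z_*N$, where $\mathcal J=\{j:t_j=t_j'\}$. Put $\zeta=dz_*/6$. By compactness, there is a $C>0$ with $|z|\le z_*+\zeta+C\chi(z)$ for all $z$.

If $\sum_j\chi(z_j)\ge\zeta N/C$, the total mass of $\nu_{\mathbf z}$ is at most $e^{-\zeta N/C}$. Otherwise,
\[
\sum_{j\in\mathcal J}|z_j|\le(1-d/2)z_*N+2\zeta N=(z_*-\zeta)N,
\]
and Hoeffding's inequality gives the bound $e^{-\zeta^2N/2}$. This proves \eqref{eq:pair}. Fix $\tau=\min\{c_0,\rho_*\}/(k+1)$.

\subsection{Quantizers and Keys}

A Hamming ball of radius $dN$ has probability $\beta=e^{-N\rho_*+o(N)}$, and $\beta\le e^{-N\rho_*}$. Draw $k$ independent codebooks, each with $\lceil N/\beta\rceil$ independent uniform words. Let $T_a(b)$ be the first word of codebook $a$ within distance $dN$ of $b$, or its first word if there is none.

For fixed $b$, all $k$ such words exist with probability at least $1-ke^{-N}$. Given that they exist, they are independent and uniform on the ball. Their pairwise distances are then at least $dN/2$ with probability $1-o(1)$. So we can fix codebooks for which the set $\mathcal G$ of all $b$ with both properties has probability $1-o(1)$.

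Draw independent uniformly random maps $\mathsf h_a:\{\pm1\}^N\to[q]$, and put $\hat V_a=\mathsf h_a(T_a)$. We show that two properties hold with probability $1-o(1)$.

\emph{Uniformity.} Given $B\in\mathcal G$, each value of $T_a$ has probability at most $2e^{-N\rho_*}$. The expected collision probability of $\hat V$ is thus at most $q^{-k}+2ke^{-N\rho_*}$. Since $q^ke^{-N\rho_*}\to0$, the law of $\hat V$ is within total variation $o(1)$ of uniform.

\emph{At most one key.} Let $\nu$ be the restriction to $\mathcal G$ of $\nu_{\mathbf z}$ at a grid point. We claim that, for all such $\nu$ and all $v\in[q]^k$,
\begin{equation}\label{eq:one}
q^k\nu\{\hat V=v\}\le e^{o(N)}\Big(1+q\sum_a\nu\{\hat V_a=v_a\}\Big).
\end{equation}

First let $w\ge0$ be a weight function of total mass $|w|$. Let a bin contain each point independently with probability $1/q$. With probability at least $1-e^{-N^2}$,
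\begin{equation}\label{eq:bin}
w(\mathrm{bin})\le2|w|/q+(N^2+1)\max_{t\in\mathrm{bin}}w(t).
\end{equation}
To see this, order the points by decreasing weight and condition on the first point in the bin. We may assume that its weight $w_0$ is positive. The weight $\Sigma$ of the later points in the bin satisfies $\E e^{\Sigma/w_0}\le e^{2|w|/(qw_0)}$. Markov's inequality gives \eqref{eq:bin}.

Apply \eqref{eq:bin} to the bin $\mathsf h_a^{-1}(v_a)$ and the weights
\[
w(t)=\nu\{T_A=t_A,\ T_a=t,\ \hat V_{a'}=v_{a'}\text{ for all }a'>a\},
\]
where $A\subseteq[a-1]$. These weights are independent of $\mathsf h_a$. There are only $e^{O(N\ln N)}$ choices of $(\nu,v,a,A,t_A)$, so all these inequalities hold together with probability $1-o(1)$. Using them for $a=1,\dots,k$ in turn gives
\[
\nu\{\hat V=v\}\le(N^2+1)^k\sum_{A\subseteq[k]}q^{|A|-k}\max_{t_A}\nu\{T_A=t_A\},
\]
where the maximum is over those $t_A$ that hash to $v_A$. The empty set contributes at most $q^{-k}$ to the sum. A singleton $\{a\}$ contributes at most $q^{1-k}\nu\{\hat V_a=v_a\}$. By \eqref{eq:pair}, each larger set contributes at most $e^{-c_0N}\le q^{-k}$. This proves \eqref{eq:one}.

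Fix maps with both properties. Couple a uniform $V$ with $B$ so that the event
\[
\mathcal F=\{B\in\mathcal G,\ V=\hat V(B)\}
\]
has probability $1-o(1)$.

\subsection{The Two Inequalities}

We have $H(T_a)\le N\rho_*+o(N)$, and $I(T_a;V_a)\ge\ln q-o(N)$ by Fano's inequality. Since $\iota$ is even and convex,
\[
I(T_a;Y(B))\ge\iota\big(\tfrac1{2N}\E\langle B,T_a\rangle\big)\ge\theta_*-o(1).
\]
This proves part 1.

For part 2, let $\nu^D$ be the restricted measure at the grid point obtained from $\mathbf z(D)$. Choose pmfs with $\pi_a(v|D)\ge\nu^D\{\hat V_a=v\}$, and put $\Xi=\max_a\ln^+(q\pi_a(V_a|D))$. Define the conditional pmf
\[
Q(b|v,D)=\tfrac12\nu^D(b\,|\,\hat V=v)+\tfrac12\,2^{-N},
\]
where the first term is uniform if its conditioning event is null. On $\mathcal F$, inequality \eqref{eq:one} gives, almost surely,
\[
\ln\big(2^N\nu_{\mathbf z(D)}(B)\big)\le\ln\big(2^NQ(B|V,D)\big)-k\ln q+\Xi+o(N).
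\]
Outside $\mathcal F$, the same inequality holds with an additional $O(N)$, because $\nu_{\mathbf z}\le1$ and $Q\ge2^{-N-1}$. Taking expectations, \eqref{eq:id} is at most
\[
N\ln2-k\ln q-H(B|VD)+\E[\Xi]+o(N).
\]
Since $N\ln2-k\ln q\le H(B|V)$, this proves \eqref{eq:keys}.

\section{Proof of Corollary~\ref{cor}}\label{app:cor}

For the upper bound, draw variants independently from the given mixture until every center has been served. The expected number of draws is at most
\[
\sum_{t\ge0}\min\{1,K\epsilon^t\}\le\frac{\ln K}{\ln(1/\epsilon)}+1+\frac1{1-\epsilon}.
\]
Concatenate the variants, and let each center use the first one that serves it. By Wald's identity, the average common rate is at most $R_0$ times the expected number of draws. The average individual rates are at most $R_i/(1-\epsilon)$. Time-sharing gives one variant serving $[K]$.

For the lower bound, take $\delta<\epsilon$ and use one family from Section~\ref{sec:convcommon}, with $x=(1-\epsilon)/(1-\delta)$. The rates \eqref{eq:rates} achieve $\bt$. By \eqref{eq:real}, serving $[K]$ with individual rates at most $\rho_i=R_i/(1-\epsilon)$ needs common rate at least $\ell(s(x)-\delta)$. Use \eqref{eq:s}, let $K\to\infty$, and then let $\delta\downarrow0$.

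\section{Proof of Proposition~\ref{prop}}\label{app:prop}

\emph{Achievability.} For one variant, use the scheme of \cite{SWT}. Cover $Y_0^n$ by a $U_0$-codeword and, separately for each $i\in S$, by a superposed $U_i$-codeword. Center $i$ declares $0$ if its two codewords are jointly typical with $Y_i^n$. By the covering and joint typicality lemmas \cite{EGK}, this gives deterministic fixed-length codes with the rates of the variant, vanishing type-I errors, and exponents at least $\theta_i$.

For a mixture, partition $\mathcal Y_0^n$ into cells whose probabilities tend to those of the variants. Flag the cell on the common link and run the corresponding code. Unserved centers declare $1$. Each type-II probability is at most the sum of those of finitely many codes. Up to vanishing probability under $\mathcal H=0$, a center raises a false alarm exactly when it is unserved. This gives both achievability claims.

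\emph{Converse.} We use the change of measure of \cite{HSW,TW}. Write $X=Y_0$, and restrict all alphabets to their supports. Define
\[
S(x^n)=\{i:\Pr[\hat{\mathcal H}_i=0\,|\,X^n=x^n,\mathcal H=0]\ge1/n\}.
\]
Then $\Pr[i\in S(X^n)]\ge1-\alpha_{i,n}-1/n$. In the nested case, replace $S(x^n)$ by the largest set $[j]$ that it contains. The probability that this set contains $i$ is at least the probability that centers $1,\dots,i$ all declare $0$, minus $1/n$.

Pass to a subsequence on which $\Pr[S(X^n)=S]\to\sigma_S$ for all $S$. Fix $S$ with $\sigma_S>0$. Tildes refer to the law under $\mathcal H=0$ conditioned on $S(X^n)=S$.

Let $T$ be uniform on $[n]$, and put $U_0=(\M_0,X^{T-1},T)$ and $U_i=\M_i$. Since $D(\tilde P_{X^n}\|P_X^n)=O(1)$, we have $\tilde P_{X_T}\to P_X$ and $\tilde H(X^n)\ge n\tilde H(X_T)-O(1)$. The chain rule then gives
\begin{align*}
\tilde H(\M_0)&\ge n\tilde I(U_0;X_T)-O(1),\\
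\tilde H(\M_i)&\ge\tilde I(\M_i;X^n|\M_0)=n\tilde I(U_i;X_T|U_0).
\end{align*}
Each entropy on the left is at most $\ln2$ times the conditional expected length, plus $O(\ln n)$. Averaging over $S$ gives the rate constraints.

For $i\in S$, write $\M=(\M_0,\M_i)$. Enlarge each acceptance region of center $i$ to its Hamming neighborhood of radius $n^{2/3}$. By the blowing-up lemma \cite[Chapter~5]{CK}, the enlarged test accepts with probability $1-o(1)$ under $\tilde P$. Enlarging multiplies $P_{Y_i}^n$-probabilities by at most $e^{o(n)}$, and $\tilde P_\M\le O(1)P_\M$. So the enlarged test accepts with probability at most $\beta_{i,n}e^{o(n)}$ under $\tilde P_\M P_{Y_i}^n$. Data processing yields
\begin{align*}
n\theta_i-o(n)&\le D(\tilde P_{\M Y_i^n}\|\tilde P_\M P_{Y_i}^n)\\
&\le n\tilde I(U_0U_i;Y_{i,T})+nD(\tilde P_{Y_{i,T}}\|P_{Y_i}).
\end{align*}
The second step uses $\tilde H(Y_{i,t}|\M Y_i^{t-1})\ge\tilde H(Y_{i,t}|\M X^{t-1})$. The divergence $D(\tilde P_{Y_{i,T}}\|P_{Y_i})$ tends to zero.

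Under $\tilde P$, the variable $Y_{i,T}$ is still generated from $X_T$ by $P_{Y_i|X}$, conditionally independently of $(U_0,U_i)$. The support lemma bounds the auxiliary alphabets independently of $n$. A convergent subsequence thus gives a variant serving $S$. With the probabilities $\sigma_S$, these variants form the required mixture.

\begin{thebibliography}{99}
\bibitem{AC} R.~Ahlswede and I.~Csisz\'ar, ``Hypothesis testing with communication constraints,'' \emph{IEEE Trans. Inf. Theory}, vol.~32, no.~4, 1986.
\bibitem{SWT} S.~Salehkalaibar, M.~Wigger, and R.~Timo, ``On hypothesis testing against independence with multiple decision centers,'' arXiv:1708.03941.
\bibitem{SW} S.~Salehkalaibar and M.~Wigger, ``Distributed hypothesis testing with variable-length coding,'' \emph{IEEE J. Sel. Areas Inf. Theory}, 2020, arXiv:2005.08610.
\bibitem{HWS20} M.~Hamad, M.~Wigger, and M.~Sarkiss, ``Cooperative multi-sensor detection under variable-length coding,'' arXiv:2010.09616.
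\bibitem{HWS22} M.~Hamad, M.~Wigger, and M.~Sarkiss, ``Multi-hop network with multiple decision centers under expected-rate constraints,'' arXiv:2208.14243.
\bibitem{HSW} M.~Hamad, M.~Sarkiss, and M.~Wigger, ``Benefits of rate-sharing for distributed hypothesis testing,'' arXiv:2202.02282.
\bibitem{Lovasz} L.~Lov\'asz, ``Submodular functions and convexity,'' in \emph{Mathematical Programming: The State of the Art}. Springer, 1983.
\bibitem{Montanari} A.~Montanari, ``Estimating random variables from random sparse observations,'' \emph{Eur. Trans. Telecommun.}, vol.~19, 2008.
\bibitem{RT} P.~Raghavendra and N.~Tan, ``Approximating CSPs with global cardinality constraints using SDP hierarchies,'' in \emph{Proc. SODA}, 2012.
\bibitem{LCCV} J.~Liu, T.~A. Courtade, P.~Cuff, and S.~Verd\'u, ``Smoothing Brascamp--Lieb inequalities and strong converses of coding theorems,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, 2020.
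\bibitem{EGK} A.~El~Gamal and Y.-H. Kim, \emph{Network Information Theory}. Cambridge Univ. Press, 2011.
\bibitem{Hoeffding} W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, 1963.
\bibitem{KT} J.~Kleinberg and \'E.~Tardos, ``Approximation algorithms for classification problems with pairwise relationships: Metric labeling and Markov random fields,'' \emph{J. ACM}, vol.~49, 2002.
\bibitem{TW} H.~Tyagi and S.~Watanabe, ``Strong converse using change of measure arguments,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, 2020.
\bibitem{CK} I.~Csisz\'ar and J.~K\"orner, \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}, 2nd~ed. Cambridge Univ. Press, 2011.
\end{thebibliography}

\end{document}
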